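# Batch Reweighting, Preconditioning, and Information Limits in Stochastic Gradient Descent: How Much Natural Gradient Does One Mini-Batch Contain?

Claude

*Autonomous unpublished manuscript*

## Abstract

At the optimum of a correctly specified model, per-sample gradients have the Fisher information $F$ as their covariance. A mini-batch therefore carries curvature information, which averaging discards. We determine how much of it an arbitrary memoryless, rotation-equivariant function of $b$ Gaussian gradients can convert into preconditioning.

First, we bound the best product of error floor and relaxation time from both sides. For plain SGD this product is proportional to $\kappa_Fd_{\rm eff}=\operatorname{Tr}F/\lambda_{\min}(F)$. The best rule deletes $\Theta(b)$ leading eigenvalues from the trace. When $b\ll d_{\rm eff}$, plain averaging is optimal up to a factor $1+o(1)$, for every condition number.

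Second, an information inequality bounds the noise of every rule by the divided differences of the preconditioner it induces. The inequality is attained as $d/b\to\gamma$, and bounded noise forces the preconditioner to be holomorphic on an explicit planar domain. In that limit, the natural gradient with damping $s$ has best possible efficiency $(1-\operatorname{Tr}[F^2(F+s)^{-2}]/b)_+$.

## 1 Introduction

In simulation optimization and online estimation, an iteration of stochastic gradient descent (SGD) buys $b$ gradient replications and averages them. Zantedeschi and Muthuraman (2026) treat this step as a sampling design. They identify the covariance of the average as $F/b$ in the likelihood case, so that $b$ sets the size of the noise while $F$ sets its shape.

They leave two gaps. Fisher geometry enters the noise of SGD but does not precondition its drift. Also, the condition number $\kappa_F$ and effective dimension $d_{\rm eff}$ appear in their upper bounds but not in their lower bound. We study one question that connects these gaps.

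### 1.1 Motivation: Aggregation as a Design Decision

Once the replications $g_1,\dots,g_b$ have been paid for, they can be combined in any way:
$$\theta^+=\theta-\eta\,\Phi(g_1,\dots,g_b). \tag{1}$$
Clipping, normalization, geometric medians and damped empirical-Fisher steps all have this form.

A nonlinear $\Phi$ can turn the shape of the noise into a drift. For example, weighting the average by $\exp(-\sum_i\|g_i\|^2/2s)$ gives a mean step near the optimum proportional to $(F+s)^{-1}\nabla L$. This is a damped natural gradient, and it works even for $b=1$ (Remark 5.4). However, it throws away most of the data.

Which preconditioners can one batch supply, and at what cost in noise?

### 1.2 Contributions and scope

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $F$. Let $\mathcal C_b(F)$ denote twice the smallest achievable product of error floor and relaxation time, with time counted in samples.

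> **Main Results (informal).**
>
> - **Theorems 4.2 and 4.3.** For $d\ge4b+3$, $\mathcal C_b(F)$ is of order $d+\sum_{j>\Theta(b)}\lambda_j/\lambda_d$.
> - **Corollary 4.4.** If $b\ll d_{\rm eff}$, no rule improves on averaging at leading order.
> - **Proposition 4.5.** The dependence on $\kappa_F$ can be removed for all $F$ exactly when $b\ge d$.
> - **Theorem 5.2.** Every rule obeys a finite-sample information inequality.
> - **Theorem 6.2.** That inequality gives the exact minimal noise as $d/b\to\gamma$. Only holomorphic preconditioners have bounded noise.

The lower bounds cover all measurable equivariant rules, including rules that know every eigenvalue of $F$. We use Gaussian gradients and, as in the source paper, measure equilibrium performance through the linearized recursion.

### 1.3 Organization

Section 2 reviews earlier work and Section 3 defines the model. Section 4 bounds $\mathcal C_b(F)$. Section 5 proves the information inequality, and Section 6 shows that it is asymptotically exact. Section 7 discusses implications and limitations. Appendix A contains three technical lemmas.

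## 2 Literature Review and Positioning

We sort earlier work by whether it analyzes a given update or bounds all updates.

**Natural gradients from small batches.** Natural gradient descent is due to Amari (1998). Le Roux et al. (2007) precondition with the gradient covariance, and Ren and Goldfarb (2019) develop subsampled updates. Goldshlager et al. (2025) analyze such updates as sketch-and-project methods. For sketch-and-project, Dereziński and Rebrova (2024) obtain rates governed by spectral tail sums. Our Theorem 4.3 is an estimate of that kind. Our main addition in Section 4 is the converse for arbitrary rules.

**Debiased inverses.** Romanov et al. (2024) debias a sketched resolvent when the sketch size exceeds $\operatorname{Tr}[F(F+s)^{-1}]$. LeJeune et al. (2022) show that negative regularization extends the range to $\operatorname{Tr}[F^2(F+s)^{-2}]$, and they compute second-order equivalents. These are the closest results to ours, and they concern particular estimators. We prove that no rule passes the second threshold, identify the least possible noise, and treat general matrix functions.

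**Lower bounds.** Ge et al. (2019) prove a condition-number loss for SGD with polynomially decaying steps. Vary et al. (2026) prove one for fixed preconditioners. Both concern updates that are linear in the gradients. Bhattacharjee et al. (2026) study the samples needed to estimate one damped direction accurately. We instead ask what a rule achieves on average when one batch may be far too small for accurate estimation.

**Borrowed tools.** Transforming the observations in stochastic approximation is a classical idea (Fabian, 1973). Our information inequality follows the orthogonal-expansion method of Bhattacharyya (1946) and Hoeffding (1948). Exposing a Wishart block by rotation is used by Braverman et al. (2020). Products of independent samples estimate matrix powers in Kong and Valiant (2017) and Agarwal et al. (2017). Determinant weights remove inversion bias in Dereziński and Mahoney (2019). The function $\Psi$ of Section 6 is familiar from the Marchenko–Pastur equation (Silverstein and Choi, 1995).

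| Object | Earlier work | This paper |
|---|---|---|
| Spectral tail sums | Rates of particular methods | Lower bound for every rule |
| Damped inverse | Range and noise of ridge estimators | Optimal threshold and noise |
| General $f(F)$ | Polynomial estimators | Exact minimal noise; holomorphy is necessary |

## 3 Problem Setup and Preliminaries

### 3.1 Oracle and batch rules

At $\theta\in\mathbb R^d$, the oracle returns independent gradients
$$g_1,\dots,g_b\sim\mathcal N(h,F),\qquad h=F(\theta-\theta^\star).$$
This is the negative log-likelihood oracle of the location family $\mathcal N(\theta,F^{-1})$. We write $\mathbb E_h$ for its expectation, $\mathbb E=\mathbb E_0$, and $\bar g$ for the batch mean. Put
$$T_k=\sum_{j>k}\lambda_j,\qquad \kappa_F=\frac{\lambda_1}{\lambda_d},\qquad d_{\rm eff}=\frac{T_0}{\lambda_1}.$$

**Definition 3.1 (Batch rule).** A batch rule is a Borel map $\Phi:(\mathbb R^d)^b\to\mathbb R^d$ with $\mathbb E\|\Phi\|^2<\infty$ and
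$$\Phi(Ug_1,\dots,Ug_b)=U\Phi(g_1,\dots,g_b)\quad\text{for all orthogonal }U.$$

A rule may depend on the eigenvalues of $F$. Equivariance expresses that it does not know the eigenvectors.

### 3.2 Gain and noise

Taking $U=-I$ gives $\mathbb E\Phi=0$. Differentiating the Gaussian likelihood ratio gives $\mathbb E_h\Phi=Dh+o(\|h\|)$, where
$$D=b\,\mathbb E[\Phi\,\bar g^\top]F^{-1}.$$
Thus $D$ is the preconditioner that the rule induces. Let $\Gamma=\mathbb E[\Phi\Phi^\top]$.

Both matrices commute with every orthogonal matrix that commutes with $F$, so both are functions of $F$. We work in an eigenbasis and write
$$D=\operatorname{diag}(p_j),\qquad \Gamma=b^{-1}\operatorname{diag}(\lambda_jv_j).$$
We call $p_j$ the *gain* and $v_j$ the *noise* in direction $j$. Plain averaging has $p_j=v_j=1$.

Fix an orthogonal $b\times b$ matrix $O$ whose first column is $b^{-1/2}\mathbf 1$, and set $Y=[g_1\cdots g_b]\,O$. Then $Ye_1=\sqrt b\,\bar g$. At $h=0$, row $j$ of $Y$ is $\sqrt{\lambda_j}\,z_j^\top$, where $z_1,\dots,z_d$ are independent $\mathcal N(0,I_b)$ vectors. The Gram matrix is
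$$K=Y^\top Y=\sum_j\lambda_jz_jz_j^\top .$$

**Lemma 3.2 (Every rule is a reweighting).** Every batch rule has the form $\Phi=b^{-1/2}Yw$, where $w\in\mathbb R^b$ is a function of $K$. Moreover,
$$p_j=\mathbb E[w^\top z_jz_j^\top e_1],\qquad v_j=\mathbb E[(w^\top z_j)^2],\qquad p_j^2\le v_j. \tag{2}$$

*Proof.* The reflection that fixes the column span of $Y$ and negates its complement leaves $Y$ unchanged. It therefore fixes $\Phi$, so $\Phi$ lies in that span. Take $w=\sqrt b\,Y^+\Phi$, where $Y^+$ is the pseudoinverse. This vector is invariant under $Y\mapsto UY$, hence is a function of $K$. Substitution gives the two formulas, and Cauchy–Schwarz gives the inequality. ∎

The ratio $p_j^2/v_j\le1$ is the *efficiency* of the rule in direction $j$.

### 3.3 The price of a rule

The linearization of (1) at $\theta^\star$ is $\Delta^+=(I-\eta DF)\Delta+\eta\zeta$, with $\operatorname{Cov}\zeta=\Gamma$. Suppose all $p_j>0$. To leading order in $\eta$, its stationary Fisher risk and its relaxation time in samples are
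$$\mathbb E[\Delta^\top F\Delta]=\frac{\eta}{2b}\sum_j\frac{\lambda_jv_j}{p_j},\qquad \frac{b}{\eta\min_j\lambda_jp_j}.$$
The step size trades one against the other and cancels from their product.

**Definition 3.3 (Price).** Set
$$\mathcal C(\Phi)=\frac{\sum_j\lambda_jv_j/p_j}{\min_j\lambda_jp_j},$$
with $\mathcal C(\Phi)=\infty$ if some $p_j\le0$. Let $\mathcal C_b(F)=\inf_\Phi\mathcal C(\Phi)$.

Plain averaging has price $\kappa_Fd_{\rm eff}$. By (2), every price is at least $d$. This is the value for the ideal update $F^{-1}\bar g$, which requires knowing $F$.

**Remark 3.4 (Decaying steps).** With steps $\eta_0/t$ and $2\eta_0\min_j\lambda_jp_j>1$, the central limit covariance (Kushner and Yin, 2003) corresponds to Fisher risk
$$\frac1N\sum_j\frac{\eta_0^2\lambda_j^2v_j}{2\eta_0\lambda_jp_j-1}$$
after $N$ samples. This always exceeds $\mathcal C(\Phi)/4N$. It is at most $\mathcal C(\Phi)/N$ for $\eta_0=1/\min_j\lambda_jp_j$. So the price also governs Robbins–Monro schedules.

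## 4 The Optimal Price of a Mini-Batch

### 4.1 Lower Bound

A rule would like high gain in the flattest direction and little noise in the stiff ones. The next lemma shows that only $O(b)$ directions can be quieted. The reason is that, given $K$, the smallest eigenvalue behaves as if it had high multiplicity, even when it is simple.

For $b+2\le k\le d-1$, define
$$m=\max\{1,d-k-b\},\qquad c_k=\left(\frac{k-b-1}{k}\cdot\frac{m}{m+b+1}\right)^{1/2}.$$

**Lemma 4.1 (Hidden multiplicity).** For every rule and every $k$-element set $S\subseteq\{1,\dots,d-1\}$,
$$\frac1k\sum_{j\in S}v_j\ge c_k^2\,p_d^2 .$$

*Proof.* **Step 1 (copies of the flattest row).** We construct independent standard Gaussian vectors $x_1=z_d,x_2,\dots,x_m$ that are independent of $(z_j)_{j\in S}$. We also arrange that $K-\lambda_d\sum_{i\le m}x_ix_i^\top$ is independent of $(x_1,\dots,x_m)$. For $m=1$ there is nothing to do.

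Otherwise, for $j\notin S$ write
$$\sqrt{\lambda_j}\,z_j=\sqrt{\lambda_d}\,z_j'+\sqrt{\lambda_j-\lambda_d}\,z_j''$$
with independent standard Gaussian vectors $z_j',z_j''$. The rows of $Y$ outside $S$ then form a matrix $\sqrt{\lambda_d}Z'+A$. Here $Z'$ is standard Gaussian, $A$ is independent of $Z'$, and the last row of $A$ is zero.

The space $\ker A^\top\subseteq\mathbb R^{d-k}$ has dimension at least $m$ and contains the last coordinate vector $u_1$. Choose, measurably in $A$, an orthonormal basis $u_1,\dots,u_{d-k}$ whose first $m$ members lie in this space.

The vectors $x_i=Z'^\top u_i$ are independent standard Gaussians, jointly independent of $A$ and $(z_j)_{j\in S}$. We have $x_1=z_d$ and
$$K=\lambda_d\sum_{i\le m}x_ix_i^\top+\sum_{i>m}(\sqrt{\lambda_d}x_i+A^\top u_i)(\sqrt{\lambda_d}x_i+A^\top u_i)^\top+\sum_{j\in S}\lambda_jz_jz_j^\top,$$
as required.

**Step 2 (average over the copies).** The pairs $(K,x_i)$, $i\le m$, have the same law. Hence (2) gives
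$$p_d=\mathbb E[w^\top\xi],\qquad \xi=\frac1m\sum_{i\le m}x_ix_i^\top e_1 .$$
Also,
$$\mathbb E\|\xi\|^2=\frac{m(b+2)+m(m-1)}{m^2}=\frac{m+b+1}{m}.$$

**Step 3 (Cauchy–Schwarz).** The Wishart matrix $M=\sum_{j\in S}z_jz_j^\top$ is independent of $\xi$. It satisfies $\mathbb EM^{-1}=I/(k-b-1)$ (Muirhead, 1982). Therefore
$$p_d^2\le\mathbb E[w^\top Mw]\;\mathbb E[\xi^\top M^{-1}\xi]=\Big(\sum_{j\in S}v_j\Big)\frac{m+b+1}{m(k-b-1)} .\qquad∎$$

**Theorem 4.2 (Lower bound for all rules).** For $b+2\le k\le d-1$,
$$\mathcal C_b(F)\ge c_k\,\frac{T_{k-1}}{\lambda_d}.$$

*Proof.* Take a rule with finite price, and call $j$ *quiet* if $v_j<c_k^2p_d^2$. The index $d$ is not quiet, by (2). By Lemma 4.1 there are at most $k-1$ quiet indices. Since $v_j/p_j\ge\sqrt{v_j}$,
$$\mathcal C(\Phi)\ge\frac{\sum_j\lambda_j\sqrt{v_j}}{\lambda_dp_d}\ge\frac{c_k}{\lambda_d}\sum_{j\text{ not quiet}}\lambda_j\ge c_k\frac{T_{k-1}}{\lambda_d}.\qquad∎$$

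### 4.2 Upper Bound

**Theorem 4.3 (Damped empirical Fisher).** Let $0\le k\le\min\{b-3,d-1\}$ and $a=2b/(b-k-2)$. The rule $\Phi=(\sum_ig_ig_i^\top+T_kI)^{-1}\bar g$ satisfies
$$\mathcal C(\Phi)\le a\,d+a^2\,\frac{T_k}{\lambda_d}.$$

*Proof.* **Step 1 (leave one row out).** Write $\rho=T_k$. The weights are $w=(K+\rho)^{-1}e_1$. The joint law of the $z_j$ is invariant under a common rotation, so
$$bp_j=\mathbb E[z_j^\top(K+\rho)^{-1}z_j],\qquad bv_j=\mathbb E[z_j^\top(K+\rho)^{-2}z_j].$$
Put
$$R_j=(K-\lambda_jz_jz_j^\top+\rho)^{-1},\qquad \tau_j=\frac1{z_j^\top R_jz_j},\qquad \pi_j=\frac{\lambda_j}{\lambda_j+\tau_j}.$$
The Sherman–Morrison formula gives $(K+\rho)^{-1}z_j=(1-\pi_j)R_jz_j$. Using $R_j^2\preceq R_j/\rho$, we get
$$b\lambda_jp_j=\mathbb E\pi_j,\qquad b\lambda_jv_j\le\frac{\mathbb E[\pi_j(1-\pi_j)]}{\rho}\le\frac{\mathbb E\pi_j\,(1-\mathbb E\pi_j)}{\rho}. \tag{3}$$

**Step 2 (effective damping).** Let $P$ project onto the orthogonal complement of $\{z_i:i\le k,\ i\ne j\}$. Its rank is at least $b-k$. By Cauchy–Schwarz,
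$$\tau_j\le\frac{z_j^\top PR_j^{-1}Pz_j}{\|Pz_j\|^4}=\frac{\rho\|Pz_j\|^2+\sum_{i>k,\,i\ne j}\lambda_i(z_i^\top Pz_j)^2}{\|Pz_j\|^4}.$$
Integrate first over the $z_i$ in the sum and then over $z_j$. Since $\mathbb E[1/\chi_n^2]=1/(n-2)$,
$$\mathbb E\tau_j\le s:=\frac{2T_k}{b-k-2}.$$
Jensen's inequality then gives $\mathbb E\pi_j\ge\lambda_j/(\lambda_j+s)$.

**Step 3 (combine).** By (3),
$$\mathcal C(\Phi)\le\frac{bs}{\rho}\Big(1+\frac s{\lambda_d}\Big)\sum_j\frac{\lambda_j}{\lambda_j+s}\le a\Big(d+\frac{ks+T_k}{\lambda_d}\Big).$$
Finally, $ks+T_k=T_k(b+k-2)/(b-k-2)\le aT_k$. ∎

### 4.3 Consequences

**Corollary 4.4 (What a batch can buy).**

(a) If $d\ge4b+3$ and $k=\max\{0,\lfloor b/2\rfloor-2\}$, then
$$\max\Big\{d,\frac{T_{2b+1}}{2\lambda_d}\Big\}\le\mathcal C_b(F)\le4d+\frac{16\,T_k}{\lambda_d}.$$

(b) If $\varepsilon:=\sqrt{(b+1)/d_{\rm eff}}\le1/3$, then
$$(1-\varepsilon)^2\,\kappa_Fd_{\rm eff}\le\mathcal C_b(F)\le\kappa_Fd_{\rm eff}.$$

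*Proof.* (a) We have $c_{2b+2}\ge1/2$, which gives the lower bound. For the upper bound, use averaging if $b\le3$. Otherwise use Theorem 4.3, where $a\le4$.

(b) Take $k=\lceil\varepsilon d_{\rm eff}\rceil$. Then $(b+1)/k\le\varepsilon$ and $d-k+1>2d/3$. So $k$ is admissible, $m=d-k-b$, and
$$\frac{b+1}{m+b+1}\le\frac32\varepsilon^2\le\varepsilon .$$
Thus $c_k\ge1-\varepsilon$. Also $T_{k-1}\ge T_0-(k-1)\lambda_1\ge(1-\varepsilon)T_0$. Apply Theorem 4.2. ∎

For $\lambda_j=j^{-\alpha}$ with $\alpha>1$, part (a) gives $\mathcal C_b\asymp d^\alpha b^{1-\alpha}$.

In part (b), $d_{\rm eff}$ is the right scale. Suppose $b-3\ge1$ eigenvalues equal $\kappa$ and the others equal $1$. As $\kappa\to\infty$, we have $d_{\rm eff}\to b-3$, while Theorem 4.3 keeps the price bounded.

**Proposition 4.5 (Removing the condition number).** For fixed $b$ and $d$, $\sup_F\mathcal C_b(F)<\infty$ if and only if $b\ge d$.

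*Proof.* Let $b\ge d$ and take $\Phi=\operatorname{adj}(YY^\top)\bar g$. With $Y=F^{1/2}Z$,
$$\Phi=b^{-1/2}(\det F)\,F^{-1/2}\operatorname{adj}(ZZ^\top)Ze_1 .$$
Rotation invariance of $Z$ gives $p_j=c\det F/\lambda_j$ and $v_j=c'(\det F)^2/\lambda_j^2$. Here $c=\mathbb E\det(ZZ^\top)/b>0$, and $c'$ does not depend on $F$. The price is $dc'/c^2$.

Now let $b<d$, and take the spectrum $(\kappa,\dots,\kappa,1)$. Suppose a rule has price at most $C$, and rescale it so that $p_d=1$. Put $M=\sum_{j<d}z_jz_j^\top$. The definition of the price gives $v_d\le C$ and $\mathbb E[w^\top Mw]\le C^2/\kappa^2$.

Split the expectation defining $p_d$ on the event $\{\lambda_{\min}(M)<\delta\}$, which is independent of $z_d$. Cauchy–Schwarz yields
$$1\le\sqrt{C\,\mathbb P(\lambda_{\min}(M)<\delta)}+\frac C\kappa\sqrt{\frac{b+2}{\delta}} .$$
The matrix $M$ is almost surely invertible. Letting $\kappa\to\infty$ and then $\delta\to0$ shows that no single $C$ works. ∎

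## 5 An Information Inequality for Preconditioners

We now fix the preconditioner and ask how little noise is compatible with it. Regard the gain as a function on the spectrum, $p(\lambda_j)=p_j$. Recall the divided difference at distinct nodes,
$$p[t_0,\dots,t_r]=\sum_i\frac{p(t_i)}{\prod_{l\ne i}(t_i-t_l)} .$$
Put $X_i=z_iz_i^\top-I$.

**Lemma 5.1 (Gains determine higher correlations).** If $\lambda_j,\lambda_{i_1},\dots,\lambda_{i_r}$ are distinct, then
$$\mathbb E[w^\top z_jz_j^\top X_{i_1}\cdots X_{i_r}e_1]=\lambda_{i_1}\cdots\lambda_{i_r}\;p[\lambda_j,\lambda_{i_1},\dots,\lambda_{i_r}].$$

*Proof.* For a real symmetric $b\times b$ matrix $Q$, let
$$E_Q=\exp\big(\tfrac{\mathrm i}2\operatorname{Tr}QK\big),\qquad \phi(t)=(I-\mathrm itQ)^{-1}.$$
The variable $E_Q$ factorizes over the independent rows. Gaussian integration gives $\mathbb E[z_lz_l^\top E_Q]=\phi(\lambda_l)\,\mathbb EE_Q$ and
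$$\mathbb E[z_jz_j^\top X_{i_1}\cdots X_{i_r}E_Q]=\phi(\lambda_j)\prod_{l=1}^r\big(\phi(\lambda_{i_l})-I\big)\,\mathbb EE_Q .$$
We have $\phi(t)-I=\mathrm itQ\,\phi(t)$ and $\phi[t_0,\dots,t_r]=(\mathrm iQ)^r\prod_l\phi(t_l)$. So the right side equals
$$\lambda_{i_1}\cdots\lambda_{i_r}\,\phi[\lambda_j,\lambda_{i_1},\dots,\lambda_{i_r}]\;\mathbb EE_Q .$$

Write this divided difference as $\sum_l\beta_l\phi(\lambda_l)$, and define
$$\Xi=z_jz_j^\top X_{i_1}\cdots X_{i_r}-\lambda_{i_1}\cdots\lambda_{i_r}\sum_l\beta_lz_lz_l^\top .$$
We have shown that $\mathbb E[\Xi E_Q]=0$ for every $Q$. Uniqueness of Fourier transforms gives $\mathbb E[\Xi\mid K]=0$.

Each term of $w^\top\Xi e_1$ is some $w^\top z_l\in L^2$ times a Gaussian polynomial, so it is integrable. Truncating on $\{\|w\|\le n\}$ and letting $n\to\infty$ gives $\mathbb E[w^\top\Xi e_1]=0$. Now use (2). ∎

**Theorem 5.2 (Information inequality).** For every batch rule and every $j$,
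$$v_j\ \ge\ \sum_{r\ge0}\ \sum_{(i_1,\dots,i_r)}\frac{(\lambda_{i_1}\cdots\lambda_{i_r})^2\;p[\lambda_j,\lambda_{i_1},\dots,\lambda_{i_r}]^2}{(b+1)(b+3)\cdots(b+2r-1)} . \tag{4}$$
The inner sum runs over ordered tuples for which the $r+1$ eigenvalues are distinct. The term $r=0$ is $p_j^2$.

*Proof.* For an $r$-element set $J\not\ni j$, let $u_J$ be the sum of $X_{i_1}\cdots X_{i_r}e_1$ over all orderings of $J$. Put $\chi_J=z_j^\top u_J$.

These variables are orthogonal. Indeed, if $i\in J\setminus J'$, then $\chi_J\chi_{J'}$ is linear in the centered matrix $X_i$, which is independent of its coefficients. By Lemma A.1,
$$\mathbb E\chi_J^2=\mathbb E\|u_J\|^2\le r!\,(b+1)(b+3)\cdots(b+2r-1).$$
When the eigenvalues are distinct, Lemma 5.1 gives
$$\mathbb E[(w^\top z_j)\chi_J]=r!\,\lambda_{i_1}\cdots\lambda_{i_r}\,p[\lambda_j,\lambda_{i_1},\dots,\lambda_{i_r}].$$
Apply Bessel's inequality to $w^\top z_j$. Each set $J$ corresponds to $r!$ ordered tuples, which gives (4). ∎

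The first term of (4) is the Cramér–Rao bound. The others are the cost of not knowing the eigenvectors.

For $s\ge0$, write $d_2(s)=\operatorname{Tr}[F^2(F+s)^{-2}]$.

**Corollary 5.3 (Exponential cost for small batches).** Suppose that $F$ has simple spectrum and that $D$ is a nonzero multiple of $(F+s)^{-1}$. If $\delta:=d_2(s)-b>0$, then for every $j$,
$$\frac{v_j}{p_j^2}\ge\Big(1+\frac{\delta}{2d_2(s)}\Big)^{\lfloor\delta/6\rfloor}.$$

*Proof.* Keep the term $r=\lfloor\delta/6\rfloor$ of (4). Each numerator is $p_j^2a_{i_1}\cdots a_{i_r}$, where $a_i=\lambda_i^2/(\lambda_i+s)^2\le1$.

Once $j,i_1,\dots,i_{l-1}$ are excluded, the remaining $a_i$ sum to at least $d_2(s)-l$. Hence
$$\frac{v_j}{p_j^2}\ge\prod_{l=1}^r\frac{d_2(s)-l}{b+2l-1}.$$
Each factor is at least $(b+5\delta/6)/(b+\delta/3)\ge1+\delta/(2d_2(s))$. ∎

**Remark 5.4 (Such rules exist).** For $s>0$ and any $b$, take $\Phi=\exp(-\sum_i\|g_i\|^2/2s)\,\bar g$. Gaussian integration in (2) gives
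$$p_j=\frac{s}{\lambda_j+s}\det(I+F/s)^{-b/2}.$$
So an exact damped natural gradient is always available, and the obstruction lies entirely in the variance.

**Remark 5.5 (Rules that use coordinates).** Let $\Phi$ be any rule, possibly randomized or coordinatewise. Average $U^\top\Phi(Ug_1,\dots,Ug_b)$ over Haar-distributed $U$ and over the random seed. The result is equivariant. Its gains are the averages of the original diagonal gains over a random eigenbasis. By Jensen's inequality, its noise is at most the average noise. Whenever these averages are finite, (4) therefore holds for them too.

## 6 Implementable Preconditioners in the Proportional Limit

**Assumption 6.1.** We have $d\to\infty$ and $d/b\to\gamma\in(0,\infty)$. All eigenvalues lie in a fixed interval $\mathcal I=[\lambda_-,\lambda_+]\subset(0,\infty)$. Their empirical distribution converges weakly to an atomless law $\nu$.

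Let $f:\mathcal I\to\mathbb R$ be continuous. A sequence of rules *implements* $f$ if $\max_j|p_j-f(\lambda_j)|\to0$. Define
$$V_f(x)=\sum_{r\ge0}\gamma^r\int(t_1\cdots t_r)^2\,\big|f[x,t_1,\dots,t_r]\big|^2\,d\nu^{\otimes r}. \tag{5}$$
For $\omega\in\mathbb C$, put
$$\Psi(\omega)=\gamma\int\frac{t^2\,\nu(dt)}{|\omega-t|^2},\qquad \Omega=\{\Psi>1\},\qquad \widehat\Omega=\mathcal I\cup\{\Psi\ge1\}.$$
The set $\Omega$ is open by Fatou's lemma, and $\widehat\Omega$ is compact. Both shrink as the batch grows relative to the dimension.

**Theorem 6.2 (Exact noise and holomorphy).** Under Assumption 6.1:

(a) *Lower bound.* If a sequence of rules implements $f$ and $\lambda_{j(d)}\to x$, then $\liminf v_{j(d)}\ge V_f(x)$.

(b) *Attainment.* If $f$ extends holomorphically to a neighborhood of $\widehat\Omega$, then $V_f$ is bounded. Some sequence of rules implements $f$ with $\max_j|v_j-V_f(\lambda_j)|\to0$.

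(c) *Necessity.* If $V_f(x)<\infty$ for some $x\in\mathcal I$, then $f$ agrees $\nu$-almost everywhere on $\Omega$ with a function holomorphic on $\Omega$.

*Proof.* **Step 1 (part (a)).** Fix $R$ and $\delta>0$. In (4), keep the terms with $r\le R$ for which $x,\lambda_{i_1},\dots,\lambda_{i_r}$ are more than $\delta$ apart. On these tuples,
$$p[\lambda_j,\lambda_{i_1},\dots,\lambda_{i_r}]-f[x,\lambda_{i_1},\dots,\lambda_{i_r}]\to0$$
uniformly. Also $d^r/\prod_{l\le r}(b+2l-1)\to\gamma^r$.

The separation condition defines an open set. By the portmanteau theorem, $\liminf v_j$ is at least the sum (5) restricted to that set and to $r\le R$. Let $\delta\downarrow0$, using that $\nu$ has no atoms, and then let $R\to\infty$.

**Step 2 (part (b)).** Lemma A.2 proves the claim for polynomials. Lemma A.3 provides real polynomials $f_n$ with $\sup_{\mathcal I}V_{f-f_n}\to0$.

For each $x$, the map $f\mapsto V_f(x)^{1/2}$ is a seminorm that dominates $|f(x)|$. Hence $V_f$ is bounded, and $f_n\to f$ and $V_{f_n}\to V_f$ uniformly. Use the rule for $f_{n(d)}$, with $n(d)\to\infty$ sufficiently slowly.

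**Step 3 (part (c): interpolation at random nodes).** For a bounded probability density $q$ with respect to $\nu$, put
$$\vartheta_q(\omega)^2=\int\frac{|\omega-t|^2q(t)^2}{\gamma t^2}\,\nu(dt).$$
Given $\omega_0\in\Omega$, choose $\delta>0$ such that
$$a:=\gamma\int_{|t-\omega_0|>\delta}\frac{t^2\,\nu(dt)}{|\omega_0-t|^2}>1 .$$
The density $q(t)=a^{-1}\gamma t^2|\omega_0-t|^{-2}\mathbf 1\{|t-\omega_0|>\delta\}$ has $\vartheta_q(\omega_0)^2=1/a$. Thus $\vartheta_q\le\vartheta<1$ on a disc around $\omega_0$.

Let $P_r$ be the polynomial that interpolates $f$ at $x,t_1,\dots,t_r$. Newton's formula gives
$$P_{r+1}(\omega)-P_r(\omega)=f[x,t_1,\dots,t_{r+1}]\,(\omega-x)\prod_{i\le r}(\omega-t_i).$$
Draw the nodes independently, each from one of finitely many bounded densities that satisfy $\vartheta_q(\omega)\le\vartheta$. Cauchy–Schwarz against term $r+1$ of (5) gives
$$\mathbb E|P_{r+1}(\omega)-P_r(\omega)|\le C\,|\omega-x|\,V_f(x)^{1/2}\,\vartheta^r, \tag{6}$$
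where $C$ depends only on the densities, $\gamma$ and $\mathcal I$. With all nodes drawn from $q$, the polynomials $\mathbb EP_r$ therefore converge uniformly on the disc to a holomorphic function $f_q$.

**Step 4 (the local extensions agree).** Suppose $\omega$ lies in the discs of both $q$ and $q'$. Interpolate using $r$ nodes from each density. The interpolant is symmetric in its nodes. By (6), its expected value at $\omega$ is within $O(\vartheta^r)$ of the value obtained from either group alone. Hence $f_q(\omega)=f_{q'}(\omega)$, and the functions $f_q$ define one holomorphic function on $\Omega$.

**Step 5 (they extend $f$).** For $y\in\mathcal I\setminus\{x\}$ in the disc, Newton's remainder formula and Cauchy–Schwarz give
$$|f(y)-\mathbb EP_r(y)|\le|y-x|\,\vartheta^rN_r(y)^{1/2},$$
where
$$N_r(y)=\gamma^r\int(t_1\cdots t_r)^2f[x,t_1,\dots,t_r,y]^2\,d\nu^{\otimes r}.$$
Since $\sum_r\int\gamma y^2N_r(y)\,\nu(dy)\le V_f(x)$, we have $N_r(y)\to0$ for $\nu$-almost every $y$. Thus $f_q=f$ almost everywhere on the disc. Countably many discs cover $\Omega$. ∎

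**Corollary 6.3 (Sharp threshold for the natural gradient).** Let $s\ge0$ and $\Psi(-s)=\lim d_2(s)/b$. Consider sequences of rules that implement $f(x)=1/(x+s)$.

- If $\Psi(-s)<1$, the best asymptotic efficiency is $1-\Psi(-s)$. One sequence attains it in all directions simultaneously.
- If $\Psi(-s)\ge1$, every such sequence has $\min_jv_j\to\infty$.

*Proof.* We have $|f[x,t_1,\dots,t_r]|=f(x)\prod_if(t_i)$, so $V_f(x)=f(x)^2\sum_r\Psi(-s)^r$. Apply Theorem 6.2(a) along subsequences on which $\lambda_j$ converges. If $\Psi(-s)<1$, then $-s\notin\widehat\Omega$, and part (b) applies. ∎

**Remark 6.4 (Partial whitening has the same threshold).** Let $f(x)=x^{-\alpha}$ with $\alpha>0$. If $\gamma<1$, then $\widehat\Omega$ misses $(-\infty,0]$, so part (b) applies.

If $\gamma>1$, then $\Omega$ contains the segment $[0,\min\operatorname{supp}\nu]$. A holomorphic extension would satisfy $\omega f'=-\alpha f$ on the component containing that segment. Its Taylor coefficients at $0$ would all vanish, which is impossible. Thus $F^{-1/2}$, like $F^{-1}$, has its threshold at $b=d$ to leading order.

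## 7 Discussion

### 7.1 Summary of Contributions

For memoryless equivariant updates, $\kappa_Fd_{\rm eff}$ is the optimal price, to leading order, as long as $b\ll d_{\rm eff}$. Larger batches remove a proportional number of leading eigenvalues. For a prescribed holomorphic preconditioner, formula (5) gives the least possible noise in the proportional limit.

### 7.2 Operational Implications for Batch Design

Under Gaussian noise, a batch much smaller than $d_{\rm eff}$ should simply be averaged. Improving the price in that regime requires memory or prior information about the eigenvectors.

With larger batches, the damped empirical Fisher is optimal up to constant factors in price and batch size, in the range of Corollary 4.4(a). To implement damping $s$ with efficiency $e$, the batch size needed is asymptotically $d_2(s)/(1-e)$.

### 7.3 Limitations and Future Work

The Gaussian oracle is a hard instance for any model class that contains it, but our upper bounds are proved only for that oracle. Sections 5 and 6 use only the gradient law $\mathcal N(h,F)$, so they also apply when the Hessian differs from the covariance. The price in Section 4 uses their equality.

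The price concerns small constant steps and $1/t$ schedules. It does not constrain iterate averaging (Polyak and Juditsky, 1992) or horizon-dependent step decay (Ge et al., 2019). The boundary behavior left between parts (b) and (c) of Theorem 6.2 remains open, as does the exact constant in Corollary 4.4(a).

## Appendix A Technical Lemmas

### A.1 Symmetrized products

**Lemma A.1.** For $|J|=r$, the quantity $\sigma_r^2=\mathbb E\|u_J\|^2$ satisfies $\sigma_0^2=1$ and
$$\sigma_r^2\le r(b+2r-1)\,\sigma_{r-1}^2 .$$

*Proof.* Expand the squared norm of $u_J=\sum_{i\in J}X_iu_{J\setminus i}$. Since $\mathbb EX_i^2=(b+1)I$, each of the $r$ diagonal terms contributes $(b+1)\sigma_{r-1}^2$.

For $i\ne k$, condition on the matrices other than $X_i$ and $X_k$. Then $u_{J\setminus i}=A(X_k)$ and $u_{J\setminus k}=A(X_i)$ for the same linear map $A$. Let $X$ be an independent copy of $X_i$, and put $\beta_{lmn}=\mathbb E[X_{lm}A_n(X)]$. The conditional cross term is
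$$\sum_{l,m,n}\beta_{lmn}\beta_{lnm}\le\sum_{l,m,n}\beta_{lmn}^2\le2\,\mathbb E\|A(X)\|^2 .$$
The last step is Bessel's inequality for the orthonormal variables $X_{lm}$ ($l<m$) and $X_{ll}/\sqrt2$. Each of the $r(r-1)$ cross terms therefore contributes at most $2\sigma_{r-1}^2$. ∎

### A.2 Polynomial rules

**Lemma A.2.** Under Assumption 6.1, let $f$ be a fixed real polynomial. For $b>\deg f$ there are rules with $p_j=f(\lambda_j)$ and $\max_j|v_j-V_f(\lambda_j)|\to0$.

*Proof.* Let $y_1,\dots,y_n$ be the last $n=b-1$ columns of $Y$. They are independent $\mathcal N(0,F)$ vectors, independent of $\bar g$.

In $f(F)$, replace each power $F^k$ by the average of $y_{i_1}y_{i_1}^\top\cdots y_{i_k}y_{i_k}^\top$ over ordered tuples of distinct indices. Call the result $\hat f$, and set $\Phi=\hat f\,\bar g$. Then $D=f(F)$ and
$$\lambda_jv_j=\sum_l\lambda_l\,\mathbb E\hat f_{jl}^2 .$$

Write $y_iy_i^\top=F+\Xi_i$ and expand. The order-$r$ divided difference of $t^k$ is the sum of all monomials of degree $k-r$ in the nodes. Hence
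$$\hat f=\sum_r\frac1{(n)_r}\sum_{i_1,\dots,i_r\text{ distinct}}B(i_1,\dots,i_r),$$
where $(n)_r=n!/(n-r)!$, the term $r=0$ is $f(F)$, and
$$B(i_1,\dots,i_r)_{j_0j_r}=\sum_{j_1,\dots,j_{r-1}}f[\lambda_{j_0},\dots,\lambda_{j_r}]\prod_{a=1}^r(\Xi_{i_a})_{j_{a-1}j_a}.$$
Terms with different sets of sample indices are orthogonal. So
$$\lambda_jv_j=\sum_r\frac1{(n)_r}\sum_{\sigma\in S_r}\sum_l\lambda_l\,\mathbb E\big[B(1,\dots,r)_{jl}\,B(\sigma(1),\dots,\sigma(r))_{jl}\big].$$

Now use
$$\mathbb E[\Xi_{ac}\Xi_{a'c'}]=\lambda_a\lambda_c(\delta_{aa'}\delta_{cc'}+\delta_{ac'}\delta_{ca'}).$$
Each nonzero term pairs a path $j=j_0,j_1,\dots,j_r$ with a second path from $j$ that uses the same edges.

If the first path has distinct vertices, the second must equal it and $\sigma$ must be the identity. The contribution is
$$\lambda_j(\lambda_{j_1}\cdots\lambda_{j_r})^2f[\lambda_j,\lambda_{j_1},\dots,\lambda_{j_r}]^2 .$$
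There are $O(d^{r-1})$ paths with a repeated vertex. Each admits at most $2^rr!$ pairings, all of bounded weight. After division by $(n)_r$, they contribute $O(1/d)$.

The remaining sums converge to (5). The convergence is uniform in $j$ because the summands are polynomials. ∎

### A.3 Polynomial approximation

**Lemma A.3.** If $f$ is real on $\mathcal I$ and holomorphic near $\widehat\Omega$, then there are real polynomials $f_n$ with $\sup_{\mathcal I}V_{f-f_n}\to0$.

*Proof.* Identify a function with its family of divided differences. The quantity $\|f\|=\sup_{\mathcal I}V_f^{1/2}$ is then its norm in the Banach space $\mathcal B$ of bounded maps from $\mathcal I$ to $\bigoplus_rL^2((\gamma t^2\nu)^{\otimes r})$.

The open set $\mathcal U=\mathbb C\setminus\widehat\Omega$ is connected. Indeed, $\Psi$ decreases as $|\operatorname{Im}\omega|$ increases, so every point of $\mathcal U$ is joined to infinity by a vertical ray in $\mathcal U$.

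For $\omega\in\mathcal U$, let $R_\omega(t)=1/(\omega-t)$. Then
$$R_\omega[x,t_1,\dots,t_r]=R_\omega(x)\prod_iR_\omega(t_i).$$
This component has norm at most $\Psi(\omega)^{r/2}/\operatorname{dist}(\omega,\mathcal I)$. The sum over $r$ converges locally uniformly, so $\omega\mapsto R_\omega$ is a holomorphic map from $\mathcal U$ to $\mathcal B$.

The order-$r$ divided differences of $t^k$ are at most $\binom kr\lambda_+^{k-r}$. Hence $\|t^k\|\le[\lambda_+(1+\sqrt\gamma)]^k$. For large $|\omega|$, the series $R_\omega=\sum_kt^k\omega^{-k-1}$ therefore converges in $\mathcal B$. The image of $R_\omega$ in the quotient of $\mathcal B$ by the closure of the polynomials vanishes for these $\omega$. By the identity theorem, it vanishes throughout $\mathcal U$.

Cauchy's formula on a cycle in $\mathcal U$ surrounding $\widehat\Omega$ gives
$$f=\frac1{2\pi\mathrm i}\oint f(\omega)R_\omega\,d\omega ,$$
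and the same formula holds for all divided differences. So $f$ lies in the closure of the polynomials. Taking real parts of the approximants does not increase the error. ∎
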